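# The implicit Signorini problem and the limits of accretive splitting in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Shi proposed a splitting-midpoint method for accretive operators in $q$-uniformly smooth, uniformly convex spaces and applied it to the implicit Signorini problem. We exhibit obstructions to this application that no choice of norm removes. Let $A$ be $-\Delta$ with the implicit Signorini condition, given by a smooth weight $\phi\ge0$, $\phi\not\equiv0$, on the smooth connected boundary of a bounded domain $\Omega\subset\mathbb R^N$. Let $E$ be any Banach space containing $C^\infty(\overline\Omega)$ continuously.

If $N\ge3$ and $\phi$ has a zero of infinite order or vanishes on an $(N-2)$-dimensional submanifold, then $A+\omega I$ can be accretive in $E$ only if $E$ contains the spaces $\ell_\infty^n$ uniformly, however large $\omega$ is. The dimension $N-2$ cannot be lowered. For every nonconstant $\phi$, the operator $A$ is accretive in no smooth $E$, and accretivity of $A+\omega I$ for small $\omega>0$ forces the $q$-uniform smoothness constant to be at least of order $\omega^{1-q}$. This order is attained when $\phi>0$. In contrast, $A$ always has an $m$-accretive extension in $L^\infty(\Omega)$, where the method converges for bounded data.

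**MSC:** 47H06; 47J25; 46B07; 35J87

**Keywords:** accretive operator; implicit Signorini problem; splitting-midpoint method; cotype; modulus of smoothness

## 1 Introduction and preliminaries

For a real Banach space $E$, write $J_q$ for the generalized duality mapping, $J=J_2$, and

$$\rho_E(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\}$$

for the modulus of smoothness. If $E$ is $q$-uniformly smooth, $1<q\le2$, there is a least constant $K_q=K_q(E)$ such that

$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+K_q\|y\|^q,\qquad x,y\in E.$$

This inequality gives $\rho_E(t)\le K_qt^q/q$. For $p\ge2$ one has $K_2(L^p)\le p-1$; see [1].

An operator $A$ is *accretive* if $\|u-v\|\le\|u-v+r(Au-Av)\|$ for all $u,v$ in its domain and all $r>0$. Equivalently, $\langle Au-Av,j\rangle\ge0$ for some $j\in J(u-v)$. It is *$m$-accretive* if, in addition, each $I+rA$ is onto.

Wei and Shi [2] studied the splitting-midpoint algorithm

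$$\begin{cases}y_n=\alpha_nu_n+(1-\alpha_n)(I+r_nA)^{-1}(I-r_nB)\big(\frac{u_n+y_n}2\big),\\ u_{n+1}=\gamma_n\eta f(u_n)+(I-\gamma_nT)y_n+e_n.\end{cases}\tag{A}$$

Here $A$ is $m$-accretive, $B$ is $\mu$-inversely strongly accretive, $f$ is a contraction and $T$ is strongly positive. Their convergence theorem [2, Theorem 10] requires, among other things, a uniformly convex and $q$-uniformly smooth space and steps $r_n\le(q\mu/K_q)^{1/(q-1)}$. Their second application is the implicit Signorini problem

$$\begin{cases}-\Delta u+u=h&\text{in }\Omega,\\ u\ge\psi+\theta(u),\quad\partial_\nu u\ge0,\quad(u-\psi-\theta(u))\,\partial_\nu u=0&\text{on }\Gamma,\end{cases}\tag{S}$$

where $\Gamma=\partial\Omega$, $\nu$ is the outer normal, and

$$\theta(u)=-\int_\Gamma\phi\,\partial_\nu u\,d\Gamma .$$

They take $-\Delta$ as the backward operator and $Bu=u-h$ as the forward operator, on $\{u\in H^1(\Omega):\Delta u\in L^2(\Omega)\}$.

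In [2, Lemma 21 and Theorem 22] the Laplacian carries no boundary condition. Thus $I-r\Delta$ is not injective, and a zero of the sum need not solve (S). The boundary condition has to be put into the domain. We ask whether, after this correction, *some* choice of Banach space brings (S) within the scope of the convergence theorem.

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded domain with connected $C^\infty$ boundary, and $\psi,\phi\in C^\infty(\Gamma)$ with $\phi\ge0$, $\phi\not\equiv0$. Let $D$ be the set of $u\in C^\infty(\overline\Omega)$ satisfying the boundary conditions in (S). From now on,

$$Au=-\Delta u,\qquad u\in D.$$

A negative result for this small domain applies to every larger realization.

By a *function space* we mean any Banach space containing $C^\infty(\overline\Omega)$ with continuous inclusion. Lebesgue, Sobolev, Besov, Hölder and Orlicz spaces are covered, under all equivalent norms. No lattice structure or density is assumed.

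We say that $\phi$ satisfies *condition* (Z) if one of the following holds:

- (Z1) $N\ge3$ and $\phi$ has a zero of infinite order, for instance because it vanishes on a nonempty open part of $\Gamma$;
- (Z2) $N\ge3$ and $\phi$ vanishes on a nonempty smooth $(N-2)$-dimensional submanifold of $\Gamma$, not necessarily closed;
- (Z3) $N=2$ and $\operatorname{supp}\phi$ has infinitely many boundary points in $\Gamma$.

Problem (S) goes back to Bensoussan and Lions; see Mosco [3] for the existence theory. Gachechiladze [4] studied uniqueness by a maximum principle, and Kanzow and Steck [5] solved the problem by an augmented Lagrangian method for quasi-variational inequalities. We know of no earlier result that restricts the geometry of all the spaces in which its operator is accretive.

The nearest results of that kind concern other dynamics. Stable switched systems and consensus algorithms may have no quadratic Lyapunov function [6, 7], and Temple [8] excluded $L^1$-type contractive metrics for systems of conservation laws. Here every norm of finite cotype is excluded.

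We prove the following.

(i) Under (Z), a function space in which $A+\omega I$ is accretive for some $\omega\ge0$ contains the spaces $\ell_\infty^n$ uniformly (Theorem 7). So no splitting of the operator of (S) satisfies the hypotheses of [2] in any function space (Corollary 10).

(ii) The dimension in (Z2) is optimal. On the unit sphere, $N\ge3$, the weight $x_1^2$ excludes all uniformly convex function spaces, whereas $x_1^2+x_2^2$ admits a weighted $L^4$ space (Theorem 12).

(iii) $A$ is accretive in some smooth function space exactly when $\phi$ is constant. For nonconstant $\phi$ and small $\omega>0$, accretivity of $A+\omega I$ forces $K_q\ge c\,\omega^{1-q}$. This order is optimal when $\phi>0$ (Theorems 9 and 11).

(iv) In $L^\infty(\Omega)$ the operator has an $m$-accretive extension. For bounded $h$, algorithm (A) converges there with steps in any compact subinterval of $(0,\infty)$, provided $\alpha_n,\gamma_n,e_n\to0$ (Theorem 13).

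Two known results will be used. Let $S_t$ be the Neumann heat semigroup of $\Omega$, with kernel $H_t(x,y)$. The kernel is smooth on $(0,\infty)\times\overline\Omega\times\overline\Omega$.

**Lemma 1** (see [9, 10]) *There is $C>0$ such that, for $0<t\le1$ and $x,y\in\overline\Omega$,*

$$C^{-1}t^{-N/2}e^{-C|x-y|^2/t}\le H_t(x,y)\le Ct^{-N/2}e^{-|x-y|^2/(Ct)}.$$

**Lemma 2** (Maurey and Pisier [11]) *An infinite-dimensional Banach space $E$ either contains $(1+\varepsilon)$-isomorphic copies of $\ell_\infty^n$ for all $n$ and all $\varepsilon>0$, or has finite cotype. The latter means that, for some finite $s$ and $C$ and all finite families $v_k\in E$,*

$$\Big(\sum\|v_k\|^s\Big)^{1/s}\le C\operatorname*{Average}_{\pm}\Big\|\sum\pm v_k\Big\|.$$

In the first case we say that $E$ contains the spaces $\ell_\infty^n$ *uniformly*. Such a space has no equivalent uniformly convex or uniformly smooth norm.

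A function is called *caloric* on $[0,\tau]$ if it belongs to $C^\infty([0,\tau]\times\overline\Omega)$ and solves $w_t=\Delta w$. For $m\in C_c^\infty((0,\infty)\times\Gamma)$, the caloric function with initial value $0$ and normal derivative $m$ is

$$Gm(t,x)=\int_0^t\!\int_\Gamma H_{t-s}(x,y)\,m(s,y)\,d\Gamma(y)\,ds .$$

Lemma 1 gives $\int_\Gamma H_t(x,y)\,d\Gamma(y)\le Ct^{-1/2}$, and hence

$$|Gm(t,x)|\le C\sqrt t\,\|m\|_\infty,\qquad0\le t\le1.\tag{1}$$

## 2 Lower bound theorems

We first describe some differences of elements of $D$.

**Lemma 3** *Let $w\in C^\infty(\overline\Omega)$ and $\partial_\nu w=a-b$, where $a,b\ge0$ are smooth. If $w<\theta(w)$ on $\operatorname{supp}a$ and $w>\theta(w)$ on $\operatorname{supp}b$, then $w\in D-D$.*

*Proof* Put $y=w|_\Gamma-\theta(w)$, and take $\varepsilon>0$ with $|y|\ge\varepsilon$ on both supports. Let $F$ be smooth, with $F(s)\ge\max\{s,0\}$ and equality for $|s|\ge\varepsilon$. Choose $u\in C^\infty(\overline\Omega)$ with

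$$\partial_\nu u=a,\qquad u|_\Gamma=\psi-\int_\Gamma\phi a+F(y).$$

Then $u-\psi-\theta(u)=F(y)$ is nonnegative and vanishes on $\operatorname{supp}a$, so $u\in D$. For $v=u-w$ we have $\partial_\nu v=b$ and $v-\psi-\theta(v)=F(y)-y$. This is nonnegative and vanishes on $\operatorname{supp}b$, so $v\in D$. □

**Lemma 4** *Let $A+\omega I$, $\omega\ge0$, be accretive in a function space. If $w$ is caloric on $[0,\tau]$ and $w(t)\in D-D$ for all $t$, then*

$$\|w(\tau)\|\le e^{\omega\tau}\|w(0)\|.\tag{2}$$

*Proof* The map $t\mapsto w(t)$ is smooth into the function space. By accretivity, for $t>0$ and $r\downarrow0$,

$$\|w(t)\|\le\|w(t)-rw_t(t)+r\omega w(t)\|\le\|w(t-r)\|+r\omega\|w(t)\|+o(r).$$

So the Lipschitz function $\|w(t)\|$ has derivative at most $\omega\|w(t)\|$ almost everywhere. □

In Lemma 3 the separating level $\theta(w)$ is dictated by the flux. The next lemma frees the level from the flux. Its proof adapts the chattering device of control theory [12].

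**Lemma 5** *Let $A+\omega I$, $\omega\ge0$, be accretive in a function space. Let $w$ be caloric on $[0,\tau]$, $\tau\le1$, with $\partial_\nu w=a-b$, where $a,b\in C_c^\infty((0,\tau)\times\Gamma)$ are nonnegative and*

$$\int_\Gamma\phi\,a(t)=\int_\Gamma\phi\,b(t)\quad\text{for all }t.\tag{3}$$

*Suppose that, for some $\vartheta>0$ and $x_0\in\operatorname{supp}\phi$,*

$$w<\vartheta\ \text{ on }\operatorname{supp}a,\qquad w>\vartheta\ \text{ on }\operatorname{supp}b\cup([0,\tau]\times\{x_0\}).$$

*Then (2) holds.*

*Proof* Step 1. Rapidly switched fluxes.

Choose a smooth $\chi\ge0$ on $\Gamma$, supported near $x_0$, with $\int_\Gamma\phi\chi=1$ and $w>\vartheta$ on $[0,\tau]\times\operatorname{supp}\chi$. Choose $\zeta\in C_c^\infty(0,\tau)$, $0\le\zeta\le1$, equal to $1$ whenever $a(t)$ or $b(t)$ is nonzero.

Given a small $\varepsilon>0$, take smooth $1$-periodic functions $\xi\ge0$ and $0\le\beta\le1$, with means $1$ and $\varepsilon$ respectively, such that $\beta=1$ on $\operatorname{supp}\xi$. Put

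$$m_j=\xi(jt)(a-b)-\vartheta\beta(jt)\zeta(t)\chi,\qquad w_j=w+G(m_j-a+b).$$

Then $w_j(0)=w(0)$ and $\partial_\nu w_j=m_j$. By (3),

$$\theta(w_j(t))=\vartheta\beta(jt)\zeta(t)\le\vartheta .$$

Step 2. As $j\to\infty$, $w_j\to w-\varepsilon\vartheta G(\zeta\chi)$ uniformly, and at time $\tau$ also in $C^\infty(\overline\Omega)$.

The functions $m_j-a+b$ are uniformly bounded and converge weak\* to $-\varepsilon\vartheta\zeta\chi$. The kernels $(s,y)\mapsto1_{\{s<t\}}H_{t-s}(x,y)$, indexed by $(t,x)\in[0,\tau]\times\overline\Omega$, form a relatively compact subset of $L^1((0,\tau)\times\Gamma)$. Indeed, the part with $t-s<\sigma$ has norm $O(\sqrt\sigma)$, and the rest depends continuously on $(t,x)$. This gives uniform convergence. Since all the fluxes vanish on a fixed neighborhood of $t=\tau$, smoothness of $H$ gives the second assertion.

Step 3. Passage to the limit.

By (1) and Step 2, for small $\varepsilon$ and then large $j$, we have $w_j<\vartheta$ on $\operatorname{supp}a$, and $w_j>\vartheta$ on $\operatorname{supp}b$ and on $[0,\tau]\times\operatorname{supp}\chi$.

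Fix $t$. If $\xi(jt)\ne0$ and one of $a(t),b(t)$ is nonzero, then $\theta(w_j(t))=\vartheta$. Lemma 3 applies to the pair $\xi(jt)a(t)$, $\xi(jt)b(t)+\vartheta\chi$. Otherwise $m_j(t)$ is a nonpositive multiple of $\chi$, and $w_j(t)>\vartheta\ge\theta(w_j(t))$ on $\operatorname{supp}\chi$. Lemma 3 applies again.

Hence Lemma 4 gives (2) for $w_j$. Let $j\to\infty$ and then $\varepsilon\to0$. □

Condition (Z) enters only through the following lemma. Cubes, boxes and their distances refer to a coordinate chart of $\Gamma$. We write $M(P)=\int_P\phi\,d\Gamma$.

**Lemma 6** *Assume (Z). There are a chart, a compact part of it and a constant $C$ with the following property. For each $n\ge2$, that compact part contains cubes $Q_1,\dots,Q_n$ of a common side $\delta\le1/n$, at mutual distances at least $n\delta$, and boxes $P_k\subset Q_k$ with one side $\delta/(2n^2)$ and the other sides $\delta/2$, such that*

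$$M(P_k)<Cn^{-4}M(Q_i)\quad\text{for all }i,k.\tag{4}$$

*Proof* Put $d=N-1$.

Step 1. The case in which $\phi$ has no zero of infinite order.

Then (Z2) holds. Choose coordinates in which $\phi=0$ on $\{y_1=0\}$. There is a least $m\ge1$ such that $\partial_1^m\phi$ does not vanish identically on this set. Near a point where it is nonzero, Taylor's formula gives $c|y_1|^m\le\phi\le C|y_1|^m$.

Center $Q_k$ and $P_k$ at $n$ distinct points of $\{y_1=0\}$ in this neighborhood, with the short side of $P_k$ in the direction $y_1$, and take $\delta$ small. Then $M(Q_i)\ge c\delta^{m+d}$ and $M(P_k)\le Cn^{-2m-2}\delta^{m+d}$, which gives (4).

Step 2. Heavy and light cubes.

In the remaining cases we use a chart containing $[-2,2]^d$, independent of $n$. We shall choose $R_j\in(0,1]$ and $\lambda_j>0$ so that $M(R_jP)/\lambda_j$ converges in $[0,\infty]$ for every closed dyadic cube $P\subset[-1,1]^d$. Call $P$ *heavy* if the limit is infinite, and *light* otherwise. Call a point heavy if it lies in heavy cubes of all sufficiently small dyadic sizes. Subcubes of light cubes are light. A heavy cube has a heavy child, and therefore contains a heavy point.

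We claim that the choices can be made so that:

(∗) there are $n$ disjoint closed segments, each joining an interior point of a light cube to a heavy point.

For $d\ge2$, one light cube and $n$ heavy points suffice. Join the heavy points to an interior point of the light cube that lies on no line through two of them, and shorten the segments slightly at their common end.

Suppose first that $\operatorname{supp}\phi\ne\Gamma$. Take $R_j=1$ and $\lambda_j=1/j$, so that $P$ is heavy exactly when $M(P)>0$. Every neighborhood of a boundary point of $\operatorname{supp}\phi$ contains a light cube and infinitely many heavy points. For $d\ge2$, center the chart at such a boundary point, which exists because $\Gamma$ is connected. For $d=1$, use (Z3), center the chart at an accumulation point of boundary points, and work in disjoint neighborhoods of $n$ of them. In both cases (∗) follows.

Suppose next that $\operatorname{supp}\phi=\Gamma$. Then $d\ge2$. Center the chart at a zero of infinite order, and fix $l$ with $2^{ld}\ge n$. Let $m_j>0$ be the least value of $M(2^{-j}P)$ over the dyadic cubes $P\subset[-1,1]^d$ of side $2^{-l}$. Since $m_j$ decays faster than every geometric sequence, $m_j/m_{j+1}\to\infty$ along a subsequence. Take $R_j=2^{-j}$ and $\lambda_j=m_{j+1}$ along it, and pass to a further subsequence so that all the limits exist.

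Every cube of side $2^{-l}$ is heavy. There are $2^{(l+1)d}$ such cubes and a point lies in at most $2^d$ of them, so there are at least $n$ heavy points. Some cube $P$ of side $2^{-l-1}$ satisfies $M(R_jP)=\lambda_j$ for infinitely many $j$, and is light. So (∗) holds.

Step 3. Choice of the boxes.

Consider the dyadic cubes of a small side $\delta_0/2$. The heavy ones and the light ones form two closed sets that cover each segment in (∗), and both meet it. Hence some point of the $k$th segment lies in a heavy cube and in a light cube. Enclose these two in a cube $Q_k'$ of side $\delta_0$, and place a box $P_k'$ of the required shape in the light one.

For small $\delta_0$, the $Q_k'$ are at mutual distances at least $n\delta_0$. Also $M(R_jP_k')/M(R_jQ_i')\to0$ for all $i,k$. Take $Q_k=R_jQ_k'$ and $P_k=R_jP_k'$ with $j$ large. □

**Theorem 7** *Assume (Z). If $A+\omega I$ is accretive in a function space $E$ for some $\omega\ge0$, then $E$ contains the spaces $\ell_\infty^n$ uniformly. In particular, $E$ has no equivalent uniformly convex or uniformly smooth norm.*

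*Proof* We construct $n$ bumps, any one of which can produce any collection of the others along a solution covered by Lemma 5. Let $n$ be large, take $\delta,Q_k,P_k$ from Lemma 6, and put $\tau=2\delta^2$. The constants $C,c_0$ below do not depend on $n$.

Step 1. Construction of the bumps.

Choose smooth nonnegative $a_k$ supported in $P_k$, and $b_k$ supported in $Q_k$, such that

$$\int_\Gamma a_k=\delta^{N-2},\quad a_k\le\frac{Cn^2}\delta,\qquad b_k\le\frac1\delta,\quad\int_\Gamma\phi b_k\ge\frac{M(Q_k)}{2\delta}.$$

By (4),

$$\int_\Gamma\phi a_k\le Cn^{-2}\int_\Gamma\phi b_i\quad\text{for all }i,k.\tag{5}$$

Take $\zeta\in C_c^\infty(0,\delta^2)$ with $0\le\zeta\le1$ and $\int\zeta=\delta^2/2$. Define $g_k=G(\zeta a_k)\ge0$ and $v_k=g_k(\tau)$. We claim that

$$g_k\ge c_0>0\quad\text{on }[\tau,2\tau]\times Q_k,\tag{6}$$

$$g_k\le Cn^{-N}\quad\text{on }[0,2\tau]\times Q_i,\ i\ne k,\tag{7}$$

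$$g_k\le L:=C\log n\quad\text{on }[0,2\tau]\times\overline\Omega.\tag{8}$$

The flux $\zeta a_k$ has total mass $\delta^N/2$. In (6), the elapsed time lies in $[\delta^2,4\delta^2]$ and the distance is at most $C\delta$. So the kernel is at least $c\delta^{-N}$ by Lemma 1. Estimate (7) follows from $H_t(x,y)\le C|x-y|^{-N}$.

For (8), integrate the Gaussian upper bound along the $N-2$ long sides and the short side of $P_k$. This gives

$$\int_{P_k}H_t(x,y)\,d\Gamma(y)\le Ct^{-1}\min\{\sqrt t,\delta n^{-2}\}.$$

Therefore

$$g_k\le\frac{Cn^2}\delta\int_0^{4\delta^2}\frac{\min\{\sqrt t,\delta n^{-2}\}}t\,dt=C\big(2+\log(4n^4)\big).$$

Step 2. Two caloric functions with the same initial value.

Fix $i$ and a set $\mathcal I\subset\{1,\dots,n\}\setminus\{i\}$. Put

$$\kappa=\frac{c_0}{4L}\le\frac14,\qquad\lambda=\frac{\kappa\sum_{k\in\mathcal I}\int_\Gamma\phi a_k}{\int_\Gamma\phi b_i}.$$

By (5), $\lambda\le C/n$. For $0\le t\le\tau$, let

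$$z(t)=g_i(\tau+t)-\lambda G(\zeta b_i)(t),\qquad w(t)=z(t)+\kappa\sum_{k\in\mathcal I}g_k(t).$$

Both are caloric and start from $v_i$. By (1), $0\le G(\zeta b_i)\le C$. Hence (6)–(8) give, for large $n$,

$$w\ge z\ge c_0-C/n>c_0/2\quad\text{on }[0,\tau]\times Q_i,\tag{9}$$

$$w\le\kappa L+Cn^{1-N}<c_0/2\quad\text{on }[0,\tau]\times Q_k,\ k\in\mathcal I.\tag{10}$$

Step 3. $\|\sum_{k\in\mathcal I}v_k\|\le2e^\omega\kappa^{-1}\|v_i\|$.

We have $\partial_\nu w=\kappa\zeta\sum_{k\in\mathcal I}a_k-\lambda\zeta b_i$, and (3) holds by the choice of $\lambda$. The cube $Q_i$ meets $\operatorname{supp}\phi$ by (4). In view of (9) and (10), Lemma 5 applies with $\vartheta=c_0/2$. It gives $\|w(\tau)\|\le e^\omega\|v_i\|$.

Next, $\partial_\nu z=-\lambda\zeta b_i$, and for large $n$,

$$\theta(z(t))\le\lambda\int_\Gamma\phi b_i\le C\delta^{N-2}/n<c_0/2 .$$

By (9) and Lemmas 3 and 4, $\|z(\tau)\|\le e^\omega\|v_i\|$. The claim follows from $w(\tau)-z(\tau)=\kappa\sum_{k\in\mathcal I}v_k$.

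Step 4. $E$ does not have finite cotype.

Choose $i$ with $\|v_i\|$ minimal. By (6), $v_i\ne0$. Applying Step 3 to the positive and negative terms separately, we obtain, for every choice of signs,

$$\Big\|\sum_{k\ne i}\pm v_k\Big\|\le Ce^\omega(\log n)\min_k\|v_k\|.$$

Finite cotype $s$ would give $(n-1)^{1/s}=O(\log n)$, which is false. Now apply Lemma 2. □

We turn to arbitrary nonconstant weights. To obtain constants independent of the space, we first bound certain functions in all admissible norms at once. Let $\mathcal R=\bigcup_{t>0}S_tL^2(\Omega)$. This is a linear subspace of $C^\infty(\overline\Omega)$ containing the constant function $\mathbf 1$.

**Lemma 8** *For each $v\in\mathcal R$ there is $\Lambda$, depending only on $v$, $\Omega$ and $\phi$, such that $\|v\|\le\Lambda\|\mathbf 1\|$ in every function space in which $A+I$ is accretive.*

*Proof* Step 1. There is a caloric $Y$ on some $[0,\sigma]$, $\sigma\le1$, with $Y(0)=0$ and $Y(\sigma)=v$.

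This is a known controllability fact, based on the fundamental solution of Jones [13]. We recall the argument. Write $v=S_\sigma v_0$ with $v_0\in\mathcal R$. Let $\chi$ be a Gevrey function of order $3/2$, equal to $1$ for $t\le\sigma/3$ and to $0$ for $t\ge2\sigma/3$. For $t>0$ and $x\in\mathbb R$, the series

$$F(t,x)=\sum_{k\ge0}\frac{x^{2k}}{(2k)!}\frac{d^k}{dt^k}\frac{\chi(t)}{\sqrt{4\pi t}}$$

converges locally uniformly with all derivatives and solves $F_t=F_{xx}$. It is the Gauss kernel for $t<\sigma/3$ and vanishes for $t>2\sigma/3$.

Convolve $\prod_{l=1}^NF(t,x_l)$ with a smooth compactly supported extension of $v_0$. The result $Z$ is caloric, with $Z(0)=v_0$ and $Z(\sigma)=0$. Take $Y(t)=S_tv_0-Z(t)$.

Step 2. The estimate.

Let $g$ solve $\Delta g=2g$, $\partial_\nu g=1$. Consider the caloric functions

$$w_\pm(t)=\mathbf 1-se^{2t}g\pm s'Y(t).$$

Choose $s>0$, and then $s'>0$, so small that $\partial_\nu w_\pm\le0$ and $w_\pm>1/2>\theta(w_\pm)$ on $[0,\sigma]$. These choices do not involve the norm. By Lemma 3, $w_\pm(t)\in D-D$.

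Accretivity of $A+I$ with $r=1$, applied to $w_0=\mathbf 1-sg$, gives $\|w_0\|\le\|2w_0-\Delta w_0\|=2\|\mathbf 1\|$. By Lemma 4,

$$2s'\|v\|=\|w_+(\sigma)-w_-(\sigma)\|\le4e\|\mathbf 1\|.\qquad\square$$

**Theorem 9** *Let $\phi$ be nonconstant. There is $c\in(0,1]$, depending only on $\Omega$ and $\phi$, with the following property. If $A+\omega I$ is accretive in a function space $E$ and $0\le\omega\le1$, then*

$$\rho_E(t)\ge ct-2\omega,\qquad0<t\le1.\tag{11}$$

*If $\omega=0$, the norm of $E$ is not Gâteaux differentiable at $\mathbf 1$. If $0<\omega\le c/4$ and $E$ is $q$-uniformly smooth, then*

$$K_q(E)\ge2q(c/4)^q\,\omega^{1-q}.\tag{12}$$

*Proof* Normalize $\|\mathbf 1\|=1$.

Step 1. A solution covered by Lemma 5 whose mean increases.

Take $x_-,x_+\in\Gamma$ with $\phi(x_-)<\phi(x_+)$. There are smooth $a_0,b_0\ge0$, supported in disjoint small neighborhoods of $x_-$ and $x_+$ respectively, with

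$$\int_\Gamma\phi a_0=\int_\Gamma\phi b_0,\qquad\int_\Gamma a_0>\int_\Gamma b_0 .$$

Choose $v_0\in C(\overline\Omega)$ negative on $\operatorname{supp}a_0$ and positive on $\operatorname{supp}b_0\cup\{x_+\}$. For small $\tau\le1$ and $v_1=S_\tau v_0$, the functions $S_tv_1$, $0\le t\le\tau$, have the same signs on these sets. So does

$$z(t)=S_tv_1+G(\zeta(a_0-b_0))(t),$$

if $\zeta\in C_c^\infty(0,\tau)$ is nonnegative, nonzero and small enough. For every $s>0$, Lemma 5 applies to $\mathbf 1+sz$ with $\vartheta=1$ and $x_0=x_+$. Thus

$$\|\mathbf 1+sz(\tau)\|\le e^\omega\|\mathbf 1+sv_1\|.\tag{13}$$

The function $g=z(\tau)-S_\tau v_1$ belongs to $\mathcal R$, and its mean $\bar g$ over $\Omega$ is positive.

Step 2. Cancellation of the nonconstant part.

By the spectral gap of the Neumann Laplacian,

$$v_2=\sum_{k\ge0}S_{k\tau}(g-\bar g\mathbf 1)-v_1$$

is well defined and belongs to $\mathcal R$. It satisfies

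$$z(\tau)+S_\tau v_2=v_1+v_2+\bar g\mathbf 1.\tag{14}$$

Since $\partial_\nu S_tv_2=0$, Lemmas 3 and 4 give

$$\|\mathbf 1+sS_\tau v_2\|\le e^\omega\|\mathbf 1+sv_2\|.\tag{15}$$

Step 3. The smoothness estimates.

As $A+I$ is accretive, Lemma 8 gives $\|v_1\|,\|v_2\|\le\Lambda$, with $\Lambda$ independent of $E$ and $\omega$. Let $0<s\le1/\Lambda$. By (14),

$$(4+s\bar g)\mathbf 1=(\mathbf 1+sz(\tau))+(\mathbf 1+sS_\tau v_2)+(\mathbf 1-sv_1)+(\mathbf 1-sv_2).$$

Take norms and use (13), (15) and $e^\omega\le1+2\omega$. We get

$$s\bar g\le\sum_{l=1}^2\big(\|\mathbf 1+sv_l\|+\|\mathbf 1-sv_l\|-2\big)+8\omega .$$

For $\omega=0$, this excludes Gâteaux differentiability at $\mathbf 1$. In general the sum is at most $4\rho_E(s\Lambda)$, which proves (11) with $c=\min\{1,\bar g/(4\Lambda)\}$. Taking $t=4\omega/c$ and using $\rho_E(t)\le K_qt^q/q$ gives (12). □

## 3 Applications

We first state the consequences for algorithm (A). Three examples then show how sharp the lower bounds are.

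**Corollary 10** *Let $E$ be a $q$-uniformly smooth function space, and let $h\in E$.*

(a) *Under (Z), there are no operators $A_1$ and $B$ in $E$, with $A_1$ accretive and $B$ accretive or Lipschitz, such that $-\Delta u+u-h\in A_1u+Bu$ for all $u\in D$.*

(b) *Let $\phi$ be nonconstant, and split the operator into $A+\omega I$ and $Bu=(1-\omega)u-h$. For $\omega=0$, the choice made in [2], the first part is not accretive. If it is accretive for a small $\omega>0$, the step bound of [2] satisfies $(q\mu/K_q)^{1/(q-1)}\le C\omega$, where $C$ depends only on $\Omega$, $\phi$ and $q$.*

*Proof* In (a), $J$ is single-valued. So such a splitting makes $A+\omega I$ accretive for some $\omega$, contrary to Theorem 7. In (b), the inequality $\langle Bu-Bv,J_q(u-v)\rangle\ge\mu\|Bu-Bv\|^q$ means $\mu\le(1-\omega)^{1-q}$. Apply Theorem 9. □

The corollary concerns splittings of the differential operator in (S). It does not restrict methods based on other formulations, such as the one in [5].

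**Example 1** *Positive weights.* For $w\in D-D$, the boundary conditions give $(w-\theta(w))\partial_\nu w\le0$. With $p\ge2$ and $j(s)=|s|^{p-2}s$, it follows that

$$-\int_\Gamma\phi\,j(w)\,\partial_\nu w\ge-j(\theta(w))\int_\Gamma\phi\,\partial_\nu w=|\theta(w)|^p\ge0 .$$

Hence, for any smooth extension $\varpi\ge0$ of $\phi$ to $\overline\Omega$, Green's formula yields

$$\int_\Omega\varpi\,j(w)(-\Delta w)\ge(p-1)\int_\Omega\varpi|w|^{p-2}|\nabla w|^2+\int_\Omega j(w)\nabla\varpi\cdot\nabla w.\tag{16}$$

**Theorem 11** *$A$ is accretive in some smooth function space if and only if $\phi$ is constant. If $\phi$ is positive and nonconstant and $1<q\le2$, then*

$$\inf\{K_q(E):A+\omega I\text{ is accretive in }E\}\asymp\omega^{1-q}\quad\text{as }\omega\downarrow0,$$

*where $E$ ranges over the $q$-uniformly smooth function spaces. The order is attained by uniformly convex spaces.*

*Proof* For constant $\phi$, (16) with constant $\varpi$ shows that $A$ is accretive in $L^2(\Omega)$. The converse and the lower bound are in Theorem 9.

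Let $\phi>0$. Choose $\varpi>0$ on $\overline\Omega$, and put $\ell=\max|\nabla\log\varpi|$. Completing the square shows that the right side of (16) is at least

$$-\frac{\ell^2}{4(p-1)}\int_\Omega\varpi|w|^p .$$

So $A+\omega I$ is accretive in $E=L^p(\varpi\,dx)$ with $p=2+\ell^2/(4\omega)$. This space is uniformly convex, and $K_2(E)\le K:=p-1$.

For $\|x\|=1$, the quantity $\|x+y\|^q-1-q\langle y,Jx\rangle$ is at most $K\|y\|^2$, by concavity of $s^{q/2}$. It is also at most $C(\|y\|+\|y\|^q)$, by the triangle inequality. Use the first bound for $\|y\|\le1/K$ and the second otherwise. This gives $K_q(E)\le CK^{q-1}=O(\omega^{1-q})$. □

**Example 2** *Quadratic weights on the sphere.*

**Theorem 12** *Let $\Omega$ be the unit ball of $\mathbb R^N$, $N\ge3$. For $\phi=x_1^2$, no $A+\omega I$ is accretive in a function space of finite cotype. For $\phi=x_1^2+x_2^2$, whose zero set in $\Gamma$ has dimension $N-3$, some $A+\omega I$ is accretive in a weighted $L^4$ space.*

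*Proof* The first weight satisfies (Z2). For the second, put

$$s=1-|x|^2,\qquad\varpi_0=x_1^2+x_2^2+s^2/4,\qquad\varpi=e^s\varpi_0 .$$

Then $\varpi=\phi$ and $\partial_\nu\varpi=0$ on $\Gamma$, and $\varpi$ vanishes only on the zero set $\Sigma\subset\Gamma$ of $\phi$. Since $\int w^3\nabla\varpi\cdot\nabla w=-\frac14\int w^4\Delta\varpi$, the right side of (16) with $p=4$ equals

$$\int_\Omega\Big(3\varpi w^2|\nabla w|^2+2w^3\nabla\varpi\cdot\nabla w+\tfrac14w^4\Delta\varpi\Big)\ge\int_\Omega Vw^4,\qquad V=\frac{\Delta\varpi}4-\frac{|\nabla\varpi|^2}{3\varpi}.$$

Direct computation gives $|\nabla\varpi_0|^2=4|x|^2\varpi_0$ and $\Delta\varpi_0=4+2|x|^2-Ns$. Therefore $V\to\frac64-\frac43=\frac16$ as $x\to\Sigma$. Outside a neighborhood of $\Sigma$, $V$ is bounded and $\varpi$ is bounded away from zero. Hence $V\ge-\omega\varpi$ for some $\omega$, and $A+\omega I$ is accretive in $L^4(\varpi\,dx)$. □

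**Example 3** *The supremum norm.* Theorem 7 leaves room for $L^\infty(\Omega)$, and classical comparison arguments show that this space always works. Let $\widehat D$ consist of those $u\in H^1(\Omega)\cap L^\infty(\Omega)$ for which $\Delta u\in L^\infty(\Omega)$, $u\ge\psi+\theta(u)$ on $\Gamma$, and

$$\langle\partial_\nu u,v-u\rangle\ge0\quad\text{for all }v\in H^1(\Omega)\text{ with }v\ge\psi+\theta(u)\text{ on }\Gamma .$$

Here $\partial_\nu u\in H^{-1/2}(\Gamma)$. The operator $\widehat Au=-\Delta u$ on $\widehat D$ extends $A$. The solvability of (S) contained in the next statement is not new; compare [3, 4].

**Theorem 13** *$\widehat A$ is $m$-accretive in $L^\infty(\Omega)$. Let $h\in L^\infty(\Omega)$ and $\eta>0$, let $f$ be Lipschitz, and let $T$ be bounded and linear on $L^\infty(\Omega)$. Suppose that $\alpha_n,\gamma_n\in(0,1)$ tend to zero, that $\|e_n\|_\infty\to0$, and that the $r_n$ lie in a compact subinterval of $(0,\infty)$. Then algorithm (A), with $\widehat A$ and $Bu=u-h$, is well defined for every $u_0\in L^\infty(\Omega)$ and converges in $L^\infty(\Omega)$ to the solution $u_*=(I+\widehat A)^{-1}h$ of (S).*

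*Proof* Step 1. Reduction of the resolvent equation to a scalar equation.

Fix $r>0$. For $g\in L^\infty(\Omega)$ and $\vartheta\in\mathbb R$, let $U(g,\vartheta)$ solve $U-r\Delta U=g$ with the ordinary Signorini condition for the obstacle $\psi+\vartheta$. We use the following standard facts; see [14]. The solution is unique, bounded, nondecreasing in $(g,\vartheta)$, and continuous in $g$ with values in $H^1$. It is the $H^1$ limit of the solutions $U_\varepsilon$ with the penalized condition

$$\partial_\nu U_\varepsilon=\varepsilon^{-1}(\psi+\vartheta-U_\varepsilon)^+ .$$

Also $U(g+s,\vartheta+s)=U(g,\vartheta)+s$ for constants $s$.

By the maximum principle, $U_\varepsilon$ is nondecreasing in $g$, so its normal derivative is nonincreasing in $g$. Passing to the limit in Green's formula, we see that the continuous functional $\Theta(g)=\theta(U(g,0))$ is nondecreasing. Now $u+r\widehat Au=g$ holds exactly when

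$$u=U(g,\vartheta),\qquad\vartheta=\Theta(g-\vartheta).$$

The right side of the last equation is continuous and nonincreasing in $\vartheta$. Hence there is a unique root $\vartheta_g$.

Step 2. The resolvent is nonexpansive.

Let $g\le g'+s$ with a constant $s\ge0$. If $\vartheta_g>\vartheta_{g'}+s$, then $g-\vartheta_g\le g'-\vartheta_{g'}$, and monotonicity of $\Theta$ gives the contradiction $\vartheta_g\le\vartheta_{g'}$. Therefore $\vartheta_g\le\vartheta_{g'}+s$, and

$$U(g,\vartheta_g)\le U(g',\vartheta_{g'})+s .$$

Take $s=\|g-g'\|_\infty$ and interchange $g$ and $g'$. This proves $m$-accretivity.

Step 3. Convergence.

Write $y_n=\alpha_nu_n+(1-\alpha_n)z_n$ and $d_n=1-\frac12(1-r_n)(1-\alpha_n)\ge\frac12$. The first line of (A) is equivalent to

$$d_nz_n+r_n\widehat Az_n=\tfrac12(1-r_n)(1+\alpha_n)u_n+r_nh .$$

So $y_n$ is uniquely determined. The map $u_n\mapsto y_n$ fixes $u_*$ and has Lipschitz constant at most

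$$\alpha_n+\frac{(1-\alpha_n^2)|1-r_n|}{2d_n}=\frac{|1-r_n|}{1+r_n}+o(1).$$

By the assumption on $r_n$, there is $\kappa<1$ such that, for all large $n$,

$$\|u_{n+1}-u_*\|_\infty\le\kappa\|u_n-u_*\|_\infty+\gamma_n\|\eta f(u_*)-Tu_*\|_\infty+\|e_n\|_\infty .$$

The last two terms tend to zero, and hence $u_n\to u_*$. □
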